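# Exact Limits of Conditional Coverage and Double Robustness for Conformal Prediction with Time-Series Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential conformal methods correct a fitted predictive density with a cutoff learned from past scores. We determine how much conditional coverage such a correction can deliver. Let $D$ bound the Kullback–Leibler error of the density model. Let $h$ be the Kolmogorov–Sinai entropy of the features, or hidden states, on which coverage is conditioned but which the correction does not see. For every stationary ergodic process of such features, the minimax asymptotic conditional coverage error is exactly $\Psi(\min\{D,h\})$. Here $\Psi$ inverts an elementary function, and $\Psi(r)\sim\sqrt{2\alpha(1-\alpha)r}$ as $r\to0$.

Conditional validity can therefore be guaranteed if and only if the model is correct or the entropy is zero. An optimal method randomizes the nominal level. The lower bound holds with scores that are exactly independent and uniform, so a correctly specified score autoregression gives no protection. The same function governs coverage and size jointly for arbitrary prediction sets, to first order. It also gives the exact limits for feature-based calibration at every sample size and for adversarial data with exponentially many groupings.

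## 1 Introduction

Suppose that a series $Y_1,Y_2,\ldots$ is predicted one step ahead from features $X_t$, which may include lagged responses, and that a conditional density model $\hat f(y\mid x)$ has been fitted. A conformal method converts the model into a score $v(x,y)$ and reports

$$\hat C_t=\{y: v(X_t,y)>q_t\}.$$

Most time-series methods compute the cutoff $q_t$ from the past scores $V_i=v(X_i,Y_i)$. The aim is a miscoverage probability of $\alpha$ given the circumstances at time $t$, even when $\hat f$ is wrong. We ask how closely this aim can be met.

### 1.1 Motivation and Preview

Sampson and Chan (2026) introduced Sequential Conformalized Density Regions (SCDR), in which $q_t$ comes from a quantile random forest (QRF) fitted to lagged scores. They make two proposals. The first is double robustness: conditional coverage should hold if the density model is correct, or if the scores follow an autoregression of the specified order. The second, in their Section 2.1, is that little is lost by keeping the features out of the QRF.

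The argument for the autoregressive case, inherited from Xu and Xie (2023), controls coverage given the past scores. This does not imply coverage given the features, as an example in Section 4 shows. It leaves open what the second condition should be, and how much is lost when neither condition holds.

We answer both questions. With $D$ and $h$ as in the abstract,

$$\inf_{\text{rules}}\ \sup_{\text{laws}}\ \limsup_{t\to\infty}\ \mathbb E\,\big|\mathbb P(Y_t\notin\hat C_t\mid\text{history})-\alpha\big|=\Psi(\min\{D,h\}). \tag{1}$$

For $\alpha<1/2$, the function $\Psi$ is the inverse of

$$x\mapsto\frac{(\alpha-x)\log\left(1-\frac x\alpha\right)-(1-\alpha-x)\log\left(1-\frac x{1-\alpha}\right)}{1-2\alpha},\qquad 0\le x<\alpha,$$

and $\Psi(r)=\alpha$ for $r\ge\log\frac{1-\alpha}{1-2\alpha}$. No mixing, smoothness or Markov condition is needed. The formula has three consequences.

* **The second condition is zero entropy.** Past scores repair an arbitrarily bad model if the misfit is driven by a limit cycle or by quasi-periodic motion, in any dimension. They cannot guarantee this for any process of positive entropy.
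* **The two protections do not multiply.** The worst-case error depends only on the smaller of $D$ and $h$.
* **There is a finite breakdown point.** At 90% coverage, once $D$ and $h$ both reach $\log(9/8)$, no rule has a smaller worst-case error than reporting the whole line.

### 1.2 Related Work

Exact distribution-free conditional coverage is impossible with informative sets (Vovk, 2012; Lei and Wasserman, 2014; Barber et al., 2021). Theorem 3 gives the exact error that remains when a model of accuracy $D$ is available. Recent work studies rates of learning for online calibration (Liang et al., 2026; Gui et al., 2026), localized time-series calibration (He and Yang, 2026) and highest density sets (Ohn, 2026). Equation (1) concerns the error that remains with unlimited data. Cotton (2026) identifies the log-score cost of pooling residuals with the mutual information between residual and features. The dynamic version of that quantity, the transfer entropy of Schreiber (2000), is an intermediate step in our upper bound.

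The closest mathematical precedents are repeated games with bounded entropy (Neyman and Okada, 2000; Gossner and Vieille, 2002; Valizadeh and Gohari, 2019). They reduce a finite repeated game to an optimization over mixed actions. Cuff (2009) studies how long a coded strategy stays hidden from an opponent who sees noisy actions. The special role of zero entropy goes back to Furstenberg (1967) and to the Kamae–Weiss theorem on subsequences of normal sequences (Kamae, 1973).

Our lower bound adapts posterior matching (Shayevitz and Feder, 2011), with random rotations as in Li and El Gamal (2015). Theorem 4 uses the exponential-weights approach to multivalid coverage (Gupta et al., 2022; Bastani et al., 2022) and soft covering (Wyner, 1975; Han and Verdú, 1993). To our knowledge, the explicit saddle point in Lemma 1 and the coverage limits derived from it are new.

## 2 Methodology

The model $\hat f$ is held fixed. Logarithms are natural, and $\lambda$ is the uniform law on $[0,1]$. For a law $\mu$ on $[0,1]$ we write $\mu(q)=\mu([0,q])$.

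We use the highest density score of Izbicki et al. (2022),

$$v(x,y)=\int \hat f(y'\mid x)\,\mathbf 1\{\hat f(y'\mid x)\le\hat f(y\mid x)\}\,dy'.$$

We assume that $\hat f(\cdot\mid x)$ has no flat part at a positive height, so that $V_t\sim\lambda$ under the model. For a continuous location-scale model, $v$ is an increasing function of the density ratio score of SCDR, and the two scores give the same class of rules. Our bounds in terms of $h$ alone hold for any score with continuous conditional distributions.

Let $W_t$ be covariates supplied to the adjustment; SCDR uses none. A **cutoff rule** computes $q_t\in[0,1]$ from $V_1,\ldots,V_{t-1}$, from $W_1,\ldots,W_t$, and from a random seed $\zeta$ independent of the data. Examples are SCDR with a fixed model, adaptive conformal inference (Gibbs and Candès, 2021), and conformal PID control driven by past scores (Angelopoulos et al., 2023).

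Let $Z_t$ be the further variables on which coverage is conditioned. Put

$$\mathcal G_t=\sigma(W_{\le t},V_{<t}),\qquad \mathcal F_t=\sigma(W_{\le t},Z_{\le t},V_{<t}).$$

Let $G_t$ and $\mu_t$ be the conditional laws of $V_t$ given $\mathcal G_t$ and $\mathcal F_t$, respectively. The conditional miscoverage is

$$p_t=\mathbb P(Y_t\notin\hat C_t\mid\mathcal F_t,\zeta)=\mu_t(q_t).$$

Conditioning on the reported cutoff is essential. Otherwise a coin toss between the whole line and the empty set would be exactly valid.

We allow overcoverage and undercoverage to have different prices $\beta,\gamma>0$:

$$\ell(p)=\beta(\alpha-p)_++\gamma(p-\alpha)_+,\qquad s=\ell(0)=\beta\alpha,\quad u=\ell(1)=\gamma(1-\alpha).$$

Absolute error is the case $\beta=\gamma=1$. Since $\ell$ is convex, our upper bounds also apply to coverage given $X_t$ alone whenever $X_t$ is $\mathcal F_t$-measurable. Define

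$$\Phi(x)=\int_0^x\frac{x-y}{(s-y)(u-y)}\,dy\quad(0\le x<\min\{s,u\}),\qquad r_*=\log\frac{\max\{s,u\}}{|u-s|}.$$

Then $\Phi$ increases from $0$ to $r_*$, where $r_*=\infty$ if $s=u$. Set $\Psi=\Phi^{-1}$ on $[0,r_*)$ and $\Psi=\min\{s,u\}$ on $[r_*,\infty]$. A Taylor expansion gives

$$\Psi(r)=\sqrt{2sur}-\frac{s+u}{3}\,r+O(r^{3/2}). \tag{2}$$

For $0<r<r_*$, define

$$\kappa=\Phi'(\Psi(r)),\qquad M=\frac{ue^{-\kappa s}-se^{-\kappa u}}{u-s},\qquad \chi(\theta)=e^{-\kappa s\theta-\kappa u(1-\theta)},$$

with $M=(1+\kappa s)e^{-\kappa s}$ if $s=u$, and let

$$Q(\theta)=\frac\alpha M\Big\{\chi(0)+\kappa(1-\alpha)(\beta+\gamma)\int_0^\theta\chi(x)\,dx\Big\},\qquad 0\le\theta\le1.$$

The function $Q$ increases from $\alpha-\Psi(r)/\beta$ to $\alpha+\Psi(r)/\gamma$.

> **Algorithm 1 (randomized level).**
>
> **Input:** level $\alpha$, loss $\ell$, a bound $r\in(0,r_*)$, and an estimator $\hat G_t$ of $G_t$.
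>
> **Procedure:** At each time $t$:
>
> 1. Compute $\hat G_t$ from the past scores and the covariates.
> 2. Draw $\Theta_t\sim\lambda$ and set $\tau_t=Q(\Theta_t)$.
> 3. Let $q_t$ be the $\tau_t$-quantile of $\hat G_t$.
> 4. Output $\hat C_t=\{y:v(X_t,y)>q_t\}$.
>
> For $r=0$, use $\tau_t=\alpha$. For $r\ge r_*$, use $q_t=0$ if $s\le u$ and $q_t=1$ otherwise.

The estimator must satisfy

$$\mathbb E\sup_q|\hat G_t(q)-G_t(q)|\to0. \tag{3}$$

A QRF may be used wherever it does so. Appendix A.2 recalls an estimator that satisfies (3) for every process considered here, so (3) places no further restriction on the data.

### 2.1 Covariates in the Adjustment

The cost of withholding $Z$ from the adjustment depends on its Kolmogorov–Sinai entropy relative to $W$:

$$h=\sup_\varphi H\big(\varphi(Z_0)\mid \varphi(Z_{-1}),\varphi(Z_{-2}),\ldots,\mathcal W\big)\in[0,\infty].$$

Here $\varphi$ ranges over finite-valued measurable maps, $H$ is Shannon entropy, and $\mathcal W=\sigma(W_t:t\in\mathbb Z)$. Without covariates, $h$ is the ordinary Kolmogorov–Sinai entropy. It is zero for periodic and quasi-periodic processes, small for slowly switching regimes, and infinite for processes with continuous innovations.

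To condition on all past data, take $Z_t=(X_t,Y_{t-1})$. A smaller choice is sometimes available. Suppose the law of $V_t$ given the full history depends only on $W_{\le t}$, $V_{<t}$ and the path of a regime process up to time $t$. Taking $Z$ to be that process leaves $p_t$ unchanged. The regime need not be observed, and the entropy of the remaining features plays no role.

## 3 Theoretical Results

The proofs are collected in Appendix A.

### 3.1 Coverage Results

**Assumption 1.** The process $(W_t,Z_t,V_t)_{t\in\mathbb Z}$ is stationary and ergodic, with $W_t$ Euclidean and $Z_t$ in a standard Borel space. Almost surely, $\mu_t$ has no atoms.

**Assumption 2.** The covariates are exogenous: $(Z_{\le t},V_{\le t})$ is independent of $W_{>t}$ given $W_{\le t}$.

**Assumption 3.** $\mathbb E\,\mathrm{KL}(\mu_0\|\lambda)\le D$, where $D\in[0,\infty]$.

Assumption 2 is empty when there are no covariates, and it allows feedback from the scores to $Z$. By data processing and convexity, Assumption 3 holds if the true predictive density, given $\mathcal F_t$ and $X_t$ or any larger history, has mean divergence at most $D$ from $\hat f(\cdot\mid X_t)$.

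Conversely, a score density $m$ is produced by the response density $\hat f(y\mid x)\,m(v(x,y))$, whose divergence from $\hat f(\cdot\mid x)$ equals $\mathrm{KL}(m\|\lambda)$. We may therefore state the results in terms of scores. Write

$$B(r)=\sqrt{2\alpha(1-\alpha)r}+r/3.$$

**Theorem 1.** *Fix $D$ and any stationary ergodic law of $(W,Z)$ in which $W$ is exogenous. Let $\mathcal P$ be the set of laws of $(W,Z,V)$ with this marginal that satisfy Assumptions 1–3. Put $r_0=\min\{D,h\}$.*

*(a) Under every law in $\mathcal P$, Algorithm 1 with any $r\ge r_0$ satisfies $\limsup_t\mathbb E\ell(p_t)\le\Psi(r)$.*

*(b) For every $\varepsilon>0$ there is a law in $\mathcal P$ under which the scores are i.i.d. uniform and independent of $W$, while every cutoff rule satisfies*

$$\mathbb E\ell(p_t)\ge\Psi(r_0)-\varepsilon\qquad\text{for all }t.$$

*This includes rules that know the law and the infinite past of the scores. Under this law, $V_t$ is a function of $(W,Z)_{\le t}$ and of noise independent of $(W,Z)$.*

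*(c) Under every law in $\mathcal P$, the rule with $\tau_t=\alpha$ satisfies $\limsup_t\mathbb E|p_t-\alpha|\le B(r_0)$.*

*In particular, the minimax asymptotic risk is exactly $\Psi(\min\{D,h\})$. It vanishes if and only if $D=0$ or $h=0$.*

The idea is as follows. A conditional coverage error makes the next score informative about $Z$. In the long run, the scores cannot reveal information faster than $Z$ produces it, nor faster than the model error allows. Lemma 1 converts this information rate into a coverage error. For the lower bound, we encode the recent path of $Z$ into the scores slightly more slowly than $Z$ produces it. An observer of the scores then never catches up.

Part (b) shows that even a correct score autoregression of order zero does not lower the worst-case error. No diagnostic based on the scores alone can detect the failure, because they have the same joint law as under a correct model.

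Part (c) gives SCDR a valid doubly robust guarantee whenever its quantile estimator satisfies (3). By (2), this rule is minimax to first order for absolute error, without knowing $D$ or $h$.

The highest density score itself withholds information, since it omits the side of the mode on which the response fell.

**Corollary 1.** *Let $\hat f$ be a stable Gaussian autoregression, use no covariates, and condition on the entire past of $Y$. Over all stationary ergodic series whose predictive densities have mean divergence at most $D<\infty$ from $\hat f$, the minimax asymptotic risk of cutoff rules is $\Psi(\min\{D,\log2\})$. For absolute error and $\alpha\le1/3$, this equals $\Psi(D)$, which is attained without looking at any past score.*

### 3.2 Set Size Results

A cutoff cannot repair the shape of a region. To do so, we adjust the whole density. Use no covariates, and replace $V_t$ in the definition of $\mathcal F_t$ by $U_t=\hat F(Y_t\mid X_t)$, where $\hat F$ is the model's distribution function. Let $\hat g_t$ be the estimator of Dębowski (2023) for the density of $U_t$ given its own past, and put

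$$\tilde f_t(y)=\hat f(y\mid X_t)\,\hat g_t\big(\hat F(y\mid X_t)\big).$$

Let $\tilde C_t$ be a highest density region of $\tilde f_t$ with mass exactly $1-\alpha$, with ties broken from the left. It can be disconnected even when $\hat f$ is unimodal.

Let $f_t$ be the true density of $Y_t$ given $\mathcal F_t$, and let $|C|$ denote Lebesgue measure. We assess coverage and size together through

$$\mathcal L_t(C)=\max\Big\{1-\alpha-\int_Cf_t,\ \ \sup_{|C'|\le|C|}\int_{C'}f_t-(1-\alpha)\Big\}.$$

If $\mathcal L_t(C)\le\delta<\alpha$, then $C$ has conditional coverage within $\delta$ of $1-\alpha$ and is no larger than the oracle region of coverage $1-\alpha+\delta$. The loss is zero exactly for the smallest conditionally valid sets.

**Theorem 2.** *Let $(X_t,Y_t,Z_t)$ be stationary and ergodic, with $X_t$ measurable with respect to $\mathcal F_t$. Suppose $\mathbb E\,\mathrm{KL}(f_t\|\hat f(\cdot\mid X_t))\le D<\infty$, and put $r_0=\min\{D,h\}$.*

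*(a) $\limsup_t\mathbb E\mathcal L_t(\tilde C_t)\le B(r_0)$.*

*(b) For every stationary ergodic $Z$, every $D<\infty$ and every $\varepsilon>0$, there are a model and such a process for which every prediction set built from the features, past responses and a seed has $\mathbb E\mathcal L_t\ge\Psi(r_0)-\varepsilon$ for all $t$. Here $\beta=\gamma=1$.*

Over all models, and with no restriction on the form of the sets, the minimax joint error is thus $\sqrt{2\alpha(1-\alpha)r_0}+O(r_0)$. In particular, zero entropy yields oracle coverage and size, in the sense of $\mathcal L_t$, from a wrong model. Theorem 4 of Sampson and Chan (2026) requires a consistent one.

### 3.3 Finite-Sample Results

One might hope to avoid the loss by giving all features to the adjustment. At any fixed sample size, this does not help in the worst case.

**Theorem 3.** *Fix a law of Euclidean features $X_1,\ldots,X_{n+1}$ that are identically distributed, non-atomic and almost surely distinct. Given the features, let the scores be independent with $V_i\sim\mu_{X_i}$. Let $x\mapsto\mu_x$ range over the non-atomic kernels with $\mathbb E\,\mathrm{KL}(\mu_{X_1}\|\lambda)\le D$. Then for every $n$,*

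$$\inf_q\sup_\mu\ \mathbb E\ell\big(\mu_{X_{n+1}}(q)\big)=\Psi(D),$$

*where $q$ may depend on all the features, on $V_1,\ldots,V_n$ and on a seed.*

In particular, the convergence in Theorem 1(a) cannot be uniform in general. A uniform result holds when entropy is replaced by a count of possible label sequences, and it needs no assumption on the data.

Divide $(0,1]$ into $L$ equal cells. At time $t$, a **grid rule** draws $j_t\in\{0,\ldots,L-1\}$ and $c_t\in\{0,1\}$ and uses the cutoff $(j_t+c_t)/L$. The score $V_t\in(0,1]$ may be chosen by an adversary who knows the rule and the past, but not the current draw. For a label sequence $z\in\{1,\ldots,K\}^n$, define

$$\mathrm{Err}(z)=\sum_{i,j}\frac{n_{ij}}n\,\ell(\hat p_{ij}).$$

Here $n_{ij}$ counts the times with $z_t=i$ and $j_t=j$, and $\hat p_{ij}$ is the miscoverage frequency at those times.

**Theorem 4.** *(a) For every nonempty family $\mathcal Z\subseteq\{1,\ldots,K\}^n$ there is a grid rule, which is not told the label sequence, such that for every $z\in\mathcal Z$ and every adversary,*

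$$\mathbb E\,\mathrm{Err}(z)\le\Psi\Big(\frac{\log|\mathcal Z|+KL\log2}{n}\Big)+\max\{\beta,\gamma\}\sqrt{\frac{KL}n}.$$

*(b) Let $0<h<\infty$, and let $n,K,L\to\infty$ with $KL=o(n)$. There are families with $|\mathcal Z|\le e^{nh}$ for which every grid rule has $\mathbb E\,\mathrm{Err}(z)\ge\Psi(h)-o(1)$ for some $z\in\mathcal Z$ and some independent scores.*

## 4 Numerical Results

The values below are evaluations of the formulas for absolute error and $\alpha=0.1$. No simulation is involved.

| $r=\min\{D,h\}$ | 0.00058 | 0.0024 | 0.0174 | 0.1178 |
|---|---|---|---|---|
| Minimax error $\Psi(r)$ | 0.010 | 0.020 | 0.050 | 0.100 |
| Bound $B(r)$ without randomization | 0.010 | 0.022 | 0.062 | 0.185 |

**Independent scores.** Let $X_t$ be i.i.d. uniform on $\{1,3\}$, let $Y_t=X_t\epsilon_t$ with independent standard normal errors, and take $N(0,1)$ as the model. The scores are i.i.d., so their autoregression is correctly specified. Consistent quantile estimation gives the limiting set $[-3.85,3.85]$. Its coverage is about $1.00$ given $X_t=1$ and $0.80$ given $X_t=3$.

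**Bifurcations.** Suppose the misfit is driven by the logistic map $Z_{t+1}=aZ_t(1-Z_t)$, and let $D=\infty$. On every periodic attractor, and on the attractor at the end of the period-doubling cascade, $h=0$ and the minimax error is zero. At $a=4$ with the arcsine law, $h=\log2$ and the minimax error has its maximal value $0.1$.

**Hidden regimes.** A two-state chain that switches with probability $10^{-4}$ has $h\approx0.00102$. The minimax error is at most about $0.013$, however wrong the model is in either state.

**Unknown periods.** The sequences $z_t=1+\lfloor K\cdot\mathrm{frac}(\omega t+\phi)\rfloor$, with $\omega,\phi\in[0,1)$, are determined by an arrangement of $O(Kn^2)$ lines, so there are $O(K^2n^4)$ of them. By Theorem 4, one rule has expected error $O(\sqrt{(KL+\log n)/n})$ given the phase of any such cycle, for arbitrary data.

## 5 Conclusion

Conformal adjustment from past scores is doubly robust, and the two conditions are a correct density model and zero entropy in what the adjustment does not see. Between these cases the worst-case error is $\Psi(\min\{D,h\})$. The dimension of the omitted features does not enter, and well-behaved scores do not certify conditional coverage.

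Three questions remain open. We held the model fixed, and a continually refitted model would require control of its drift. Our least favourable laws depend irregularly on the whole past, so smoothness could lower the error. Finally, for unrestricted sets we determined the leading constant but not the entire minimax curve.

## Appendix A: Proofs for Section 3

### A.1 The One-Step Saddle Point

Fix $0<r<r_*$. Let $\nu$ be the law of $Q(\Theta)$ for $\Theta\sim\lambda$, and let $N$ be its distribution function. Then $N$ is continuous and $N(Q(\theta))=\theta$.

**Lemma 1.** *We have $r-\log M=\kappa\Psi(r)$, and the following hold.*

*(i) For every non-atomic law $\mu$ on $[0,1]$,*

$$\kappa\int\ell(\mu(q))\,\nu(dq)\le\mathrm{KL}(\mu\|\lambda)-\log M.$$

*(ii) There are densities $k_\theta$ on $[0,1]$, uniformly bounded away from $0$ and $\infty$, and a probability measure $\pi$, such that $\int k_\theta\,\pi(d\theta)\equiv1$, $\int\mathrm{KL}(k_\theta\|\lambda)\,\pi(d\theta)=r$, and*

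$$\int\ell\Big(\int_0^qk_\theta\Big)\pi(d\theta)=\max\{\ell(q),\Psi(r)\}\qquad\text{for all }q\in[0,1].$$

*Proof.* First regard $M$ as a function of $\kappa$, and put $\psi=-M'/M$. Direct differentiation gives

$$s-\psi=se^{-\kappa u}/M,\qquad u-\psi=ue^{-\kappa s}/M. \tag{4}$$

Differentiating the first identity gives $\psi'=(s-\psi)(u-\psi)$, and $\psi(0)=0$. Since $\Phi''(x)=1/\{(s-x)(u-x)\}$, it follows that $\Phi'(\psi(\kappa))=\kappa$. The functions $\Phi(\psi)$ and $\kappa\psi+\log M$ vanish at $0$ and both have derivative $\kappa\psi'$, so they agree. At the chosen $\kappa$ we therefore have $\psi=\Psi(r)$ and $r-\log M=\kappa\Psi(r)$.

Next, $\kappa\int_0^1\chi=-M'/(su)$. Together with (4), this gives

$$Q(0)=\alpha-\psi/\beta,\qquad Q(1)=\alpha+\psi/\gamma,\qquad 1-Q(1)=(1-\alpha)\chi(1)/M.$$

For $\theta\in[0,1]$, define

$$k_\theta(v)=\frac M{\chi(\theta)}\exp\big\{-\kappa\beta(\theta-N(v))_+-\kappa\gamma(N(v)-\theta)_+\big\}.$$

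The functions $e^{\kappa\beta x}\chi(x)$ and $e^{-\kappa\gamma x}\chi(x)$ have logarithmic derivatives $\kappa(1-\alpha)(\beta+\gamma)$ and $-\kappa\alpha(\beta+\gamma)$. Substituting $v=Q(x)$ on $[Q(0),Q(1)]$ yields

$$\int_0^{Q(\theta)}k_\theta=\frac{\alpha e^{-\kappa\beta\theta}}{\chi(\theta)}\Big\{\chi(0)+\kappa(1-\alpha)(\beta+\gamma)\int_0^\theta e^{\kappa\beta x}\chi(x)\,dx\Big\}=\alpha,$$

$$\int_{Q(\theta)}^1k_\theta=\frac{(1-\alpha)e^{\kappa\gamma\theta}}{\chi(\theta)}\Big\{e^{-\kappa\gamma}\chi(1)+\kappa\alpha(\beta+\gamma)\int_\theta^1e^{-\kappa\gamma x}\chi(x)\,dx\Big\}=1-\alpha.$$

Thus $k_\theta$ is a density with $\alpha$-quantile $Q(\theta)$.

(i) Choose $q_0$ with $\mu(q_0)=\alpha$, and put $\theta=N(q_0)$. Let $\sigma(q)=-\beta$ for $q<q_0$ and $\sigma(q)=\gamma$ otherwise. Then $\ell(\mu(q))=\sigma(q)(\mu(q)-\alpha)$. Considering $v\le q_0$ and $v>q_0$ separately,

$$\int\sigma(q)(\mathbf 1\{v\le q\}-\alpha)\,\nu(dq)=s\theta+u(1-\theta)-\beta(\theta-N(v))_+-\gamma(N(v)-\theta)_+.$$

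The right side equals $\kappa^{-1}\log(k_\theta(v)/M)$. Integrating against $\mu$ gives

$$\kappa\int\ell(\mu(q))\,\nu(dq)=\int\log k_\theta\,d\mu-\log M. \tag{5}$$

Gibbs' inequality $\int\log k_\theta\,d\mu\le\mathrm{KL}(\mu\|\lambda)$ proves (i).

(ii) Put

$$\pi(d\theta)=\frac{\chi(\theta)}{(\beta+\gamma)M}\big\{\beta\,\delta_0(d\theta)+\gamma\,\delta_1(d\theta)+\kappa\beta\gamma\,d\theta\big\}.$$

If $x=N(v)\in(0,1)$, direct integration gives

$$\int_{\theta<x}k_\theta(v)\,\pi(d\theta)=\frac\beta{\beta+\gamma},\qquad\int_{\theta>x}k_\theta(v)\,\pi(d\theta)=\frac\gamma{\beta+\gamma}. \tag{6}$$

Hence $\int k_\theta(v)\,\pi(d\theta)=1$, and by continuity in $x$ this holds for every $v$. Integrating over $v$ shows that $\pi$ is a probability measure.

Let $\varrho(q)$ be the integrated loss in (ii). For $q\le Q(0)$, all the values $\int_0^qk_\theta$ are at most $\alpha$ and their mean is $q$. Hence $\varrho(q)=\ell(q)$. The same conclusion holds for $q\ge Q(1)$.

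Between these points, $\int_0^qk_\theta>\alpha$ exactly when $\theta<N(q)$. By (6), $\varrho'(q)=(\gamma\beta-\beta\gamma)/(\beta+\gamma)=0$. Thus $\varrho=\ell(Q(0))=\Psi(r)$ on the support of $\nu$.

Finally, apply (5) with $\mu=k_\theta$ and average over $\pi$. This gives $\int\mathrm{KL}(k_\theta\|\lambda)\,\pi(d\theta)=\kappa\Psi(r)+\log M=r$. ∎

**Lemma 2.** *Let $r\in(0,\infty]$ and $\varepsilon>0$. There is a positive density $k(x,v)$ on $[0,1)^2$ that has uniform marginals and is constant on the cells of some regular $L_0\times L_0$ grid, such that*

$$I:=\iint k\log k<r,\qquad\inf_q\int_0^1\ell(\bar k(x,q))\,dx\ge\Psi(r)-\varepsilon,$$

*where $\bar k(x,q)=\int_0^qk(x,v)\,dv$.*

*Proof.* Apply Lemma 1(ii) at some $0<r'<\min\{r,r_*\}$ with $\Psi(r')>\Psi(r)-\varepsilon$. Write $\theta=\theta(x)$ using the quantile function of $\pi$, and average $k_{\theta(x)}(v)$ over the cells of a dyadic grid. The marginals remain uniform, and Jensen's inequality gives $I\le r'$. The averages converge in $L^1$ as the grid is refined. Since $\ell$ is Lipschitz, the integrated loss converges uniformly in $q$. ∎

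We call the $L_0$ densities $k(x,\cdot)$ the *rows* of $k$.

We also use a standard inequality. If $\mu$ and $\Gamma$ are probability measures and $\Gamma(E)\in\{\alpha,1-\alpha\}$, then

$$|\mu(E)-\Gamma(E)|\le B(\mathrm{KL}(\mu\|\Gamma)). \tag{7}$$

Indeed, Bernstein's moment bound and the variational formula for KL bound the left side by $\mathrm{KL}/a+\alpha(1-\alpha)a/\{2(1-a/3)\}$ for $0<a<3$. Minimizing over $a$ gives (7).

### A.2 Proof of Theorem 1(a) and (c)

**Lemma 3.** *Under Assumptions 1–3, $T:=\mathbb E\,\mathrm{KL}(\mu_0\|G_0)\le\min\{D,h\}$.*

*Proof.* Since $G_0=\mathbb E[\mu_0\mid\mathcal G_0]$, every $\mathcal G_0$-measurable law $\Gamma$ satisfies

$$\mathbb E\,\mathrm{KL}(\mu_0\|\Gamma)=T+\mathbb E\,\mathrm{KL}(G_0\|\Gamma). \tag{8}$$

Taking $\Gamma=\lambda$ gives $T\le D$.

By Assumption 2, adding $\mathcal W$ to the conditioning changes neither $\mu_0$ nor $G_0$. Let $A^m_t$ and $S^m_t$ be quantizations of $V_t$ and $Z_t$ by nested finite partitions that generate the Borel sets. Apply the chain rule to

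$$H(A^m_{1:n}\mid\mathcal W)\le H(A^m_{1:n},S^m_{1:n}\mid\mathcal W),$$

divide by $n$, and let $n\to\infty$. Stationarity gives

$$H(A^m_0\mid A^m_{<0},\mathcal W)\le H(S^m_0\mid S^m_{<0},A^m_{<0},\mathcal W)+H(A^m_0\mid A^m_{<0},S^m_{\le0},\mathcal W).$$

The first term on the right is at most $h$. Mutual information decreases under coarsening, so for $j\le m$,

$$H(A^j_0\mid A^m_{<0},\mathcal W)-H(A^j_0\mid A^m_{<0},S^m_{\le0},\mathcal W)\le h.$$

Let $m\to\infty$. By martingale convergence, the left side tends to the mean divergence between $\mu_0$ and $G_0$ restricted to the $j$th partition. These divergences increase to $T$ as $j\to\infty$. ∎

*An estimator satisfying (3).* We use the following result of Algoet (1992, Section 5); see also Morvai et al. (1996, Theorem 1). There is one estimator such that, for every stationary ergodic Euclidean process, the estimate computed from times $-n,\ldots,-1$ converges weakly, almost surely, to the conditional law at time $0$ given the infinite past.

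Apply it to $(V_t,W_{t+1})$ and take the first marginal. The limit $G_0$ has no atoms because $\mu_0$ has none. By Pólya's theorem, the distribution functions converge uniformly. Bounded convergence and stationarity give (3).

*The risk bounds.* Part (a) is immediate for $r\ge r_*$, and part (c) is immediate for $r_0=\infty$. In the remaining cases $T<\infty$, so $\mu_t\ll G_t$ almost surely.

Let $q_t^*$ be the $\tau_t$-quantile of $G_t$. Both $q_t$ and $q^*_t$ are determined by $\mathcal G_t$ and $\zeta$. Hence

$$\mathbb E|\mu_t(q_t)-\mu_t(q^*_t)|=\mathbb E|G_t(q_t)-\tau_t|\le\mathbb E\sup_q|\hat G_t(q)-G_t(q)|\to0.$$

The inequality uses $\hat G_t(q_t-)\le\tau_t\le\hat G_t(q_t)$ and the continuity of $G_t$.

Let $\tilde\mu_t$ be the image of $\mu_t$ under $v\mapsto G_t(v)$. The same map sends $G_t$ to $\lambda$. Therefore $\mathbb E\,\mathrm{KL}(\tilde\mu_t\|\lambda)\le T$ and $\mu_t(q_t^*)=\tilde\mu_t(\tau_t)$. For $0<r<r_*$, Lemmas 1 and 3 give

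$$\mathbb E\ell(\tilde\mu_t(\tau_t))\le(T-\log M)/\kappa\le\Psi(r).$$

For $\tau_t=\alpha$, inequality (7) and the concavity of $B$ give $\mathbb E|\tilde\mu_t(\alpha)-\alpha|\le B(r_0)$. This proves (c) and also the case $r=0$ of (a). ∎

### A.3 Proof of Theorem 1(b)

If $r_0=0$, take uniform scores independent of each other and of $(W,Z)$. Otherwise, take $k$ from Lemma 2 for $r_0$ and $\varepsilon/2$. Since $I<h$, there is a finite-valued process $S_t=\varphi(Z_t)$ with

$$h_S:=H(S_0\mid S_{<0},\mathcal W)>I.$$

Let $P_t(\cdot\mid S_{<t})$ be a stationary version, defined for all pasts, of the conditional law of $S_t$ given $(S_{<t},W_{\le t})$. By exogeneity, it is also the conditional law given $(S_{<t},\mathcal W)$.

**Step 1: construction.** Let $\xi_t,\eta_t$, for $t\in\mathbb Z$, be independent uniforms on $[0,1)$, independent of $(W,Z)$. Fix $\delta\in(0,1)$ and put $R_t=\mathbf 1\{\xi_{t-1}<\delta\}$. Let $\omega_t$ be the relative position of $\xi_{t-1}$ in whichever of $[0,\delta)$ and $[\delta,1)$ contains it. Then $\omega_t$ is uniform and independent of $R_t$.

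Call $t$ a reset time if $R_t=1$. Let $\rho=\rho(t)$ be the last reset time not exceeding $t$, and put $m_t^*=(S_\rho,\ldots,S_t)$. We recursively define weights $w_t$ on the strings $m$ of length $t-\rho+1$, starting from $w_\rho=P_\rho(\cdot\mid S_{<\rho})$.

Given $w_t$, divide the circle $[0,1)$ into consecutive arcs $J_t(m)$ of lengths $w_t(m)$, in lexicographic order and starting at $\omega_t$. Set

$$k_t(m,v)=\frac1{w_t(m)}\int_{J_t(m)}k(x,v)\,dx,$$

with $k_t(m,\cdot)=1$ if $w_t(m)=0$. Since $k$ has uniform marginals, each $k_t(m,\cdot)$ is a density, and

$$\sum_mw_t(m)\,k_t(m,v)=1. \tag{9}$$

Use $\eta_t$ to draw a cell index $A_t\in\{0,\ldots,L_0-1\}$ according to $k_t(m_t^*,\cdot)$, and put $V_t=(A_t+\xi_t)/L_0$. If $t+1$ is not a reset time, extend each string $m$ by a symbol $z$ and set

$$w_{t+1}(mz)=w_t(m)\,k_t(m,V_t)\,P_{t+1}(z\mid S_{<\rho},m). \tag{10}$$

By (9), these weights sum to one. They depend on $V_t$ only through $A_t$.

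The score $V_t$ is a fixed function of $(W,Z,\xi,\eta)_{\le t}$. The joint process is therefore a factor of the product of an ergodic process and an i.i.d. process, so it is stationary and ergodic. It also satisfies Assumption 2.

Past scores determine $A_{<t}$ and $\xi_{<t}$, so $k_t(m^*_t,\cdot)$ is $\mathcal F_t$-measurable. Since $(\xi_t,\eta_t)$ is independent of $\mathcal F_t$, this function is the density of $\mu_t$. Thus Assumption 1 holds.

**Step 2: the scores are i.i.d.** Let $\mathcal H_t$ be generated by $\mathcal W$, the whole sequence $\xi$, $S_{<\rho(t)}$ and $A_{<t}$. We claim that

$$\mathbb P(m_t^*=m\mid\mathcal H_t)=w_t(m). \tag{11}$$

Condition on $W$ and $\xi$, which fixes the reset times. At $t=\rho$, the sequence $A_{<\rho}$ is a function of $S_{<\rho}$ and independent noise, so (11) holds.

Suppose (11) holds at time $t$. By (9), $A_t$ is uniform given $\mathcal H_t$. By Bayes' rule, the conditional law of $m^*_t$ after $A_t$ is revealed is $w_t(m)k_t(m,V_t)$. The sequence $A_{\le t}$ is a function of $S_{\le t}$ and independent noise, so it carries no further information about $S_{t+1}$ once $S_{\le t}$ is known. Hence (10) gives (11) at time $t+1$.

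Thus each $A_t$ is uniform and independent of $(W,\xi,A_{<t})$. It follows that the $V_t$ are i.i.d. uniform and independent of $W$.

**Step 3: the true arc is short.** Write $w_t^*=w_t(m^*_t)$, which is positive almost surely, and let $\mathcal A_t=\sigma(W,Z,R,\omega_{<t},\eta_{<t})$. Given $\mathcal A_t$, the arc $J_t(m_t^*)$ has length $w^*_t$ and a uniformly distributed position. By convexity of KL,

$$\mathbb E[\log k_t(m_t^*,V_t)\mid\mathcal A_t]=\mathbb E[\mathrm{KL}(\mu_t\|\lambda)\mid\mathcal A_t]\le\int_0^1\mathrm{KL}(k(x,\cdot)\|\lambda)\,dx=I. \tag{12}$$

In particular, Assumption 3 holds. From (10),

$$\log w_t^*=\sum_{i=\rho}^t\log P_i(S_i\mid S_{<i})+\sum_{i=\rho}^{t-1}\log k_i(m_i^*,V_i).$$

Condition on $R$, and put $n=t-\rho$. The law of the first sum depends only on $n$, and by the ergodic theorem this sum is $-nh_S+o_P(n)$. The $i$th term of the second sum is $\mathcal A_{i+1}$-measurable. By (12), that sum is at most $nI$ plus a sum of $n$ martingale differences, each bounded by $2\max|\log k|$. Therefore

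$$\mathbb P\big(w_t^*>e^{-n(h_S-I)/2}\mid R\big)\le\epsilon_n,$$

where $\epsilon_n\to0$ and $\epsilon_n$ does not depend on $\delta$. As $\delta\to0$, we have $n\to\infty$ in probability, so $w_t^*\to0$ in probability.

Let $E_t$ be the event that $J_t(m^*_t)$ is not contained in a single grid cell. The position of the arc is uniform, so

$$\mathbb P(E_t)\le\mathbb E\min\{1,L_0w^*_t\}\to0\qquad\text{as }\delta\to0.$$

By stationarity, this probability does not depend on $t$.

**Step 4: the risk.** The cutoff $q_t$ is determined by $\mathcal H_t$ and $\zeta$. Outside $E_t$, the loss $\ell(p_t)$ equals the average of $\ell(\bar k(x,q_t))$ over $x\in J_t(m^*_t)$. By (11), the conditional expectation of this average given $\mathcal H_t$ and $\zeta$ is

$$\sum_m\int_{J_t(m)}\ell(\bar k(x,q_t))\,dx=\int_0^1\ell(\bar k(x,q_t))\,dx\ge\Psi(r_0)-\varepsilon/2.$$

Hence $\mathbb E\ell(p_t)\ge\Psi(r_0)-\varepsilon/2-\max\{s,u\}\,\mathbb P(E_t)$. A sufficiently small $\delta$ completes the proof. ∎

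### A.4 Proof of Corollary 1

Let $e_t$ be the standardized residual of the model, and put $Z_t=\operatorname{sign}(e_{t-1})$. The score is a strictly decreasing function of $|e_t|$. By stability and stationarity, $Y_{<t}$ and $e_{<t}$ generate the same $\sigma$-field up to null sets, and this field is $\mathcal F_t$. Since $h\le\log2$, Theorem 1(a) gives the upper bound.

For the lower bound, let $Z$ consist of independent fair signs, and take $V$ from Theorem 1(b). Let $e_t$ have sign $Z_{t+1}$ and score $V_t$. Then $\mathbb E|e_t|<\infty$, so the stable autoregression driven by $e$ has a stationary ergodic solution $Y$. The sign $Z_{t+1}$ is fair and independent of $(\mathcal F_t,V_t)$. The divergence of the predictive density from the model therefore equals $\mathrm{KL}(\mu_t\|\lambda)$, so $Y$ belongs to the stated class.

Finally, $r_*=\log\frac{1-\alpha}{1-2\alpha}\le\log2$ for absolute error and $\alpha\le1/3$. By Lemma 1(i), Algorithm 1 with $\hat G_t=\lambda$ and $r=D$ has risk at most $\Psi(D)$. ∎

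### A.5 Proof of Theorem 2

(a) In this proof, $\mu_t$, $G_t$ and $T$ refer to $U_t$. Theorems 5 and 6 of Dębowski (2023) give the following. For every stationary ergodic process on $[0,1]$ with $\sup_nn^{-1}\mathrm{KL}(\mathrm{Law}(U_{1:n})\|\lambda^n)<\infty$, the Cesàro mean estimator $\hat g_t$ constructed there satisfies $\mathbb E\,\mathrm{KL}(G_t\|\hat g_t)\to0$. By the chain rule and convexity, the supremum here is at most $D$.

The map $y\mapsto\hat F(y\mid X_t)$ is injective outside a set of model probability zero. It carries $f_t$ to $\mu_t$ and $\tilde f_t$ to $\hat g_t$. By (8) and Lemma 3,

$$\mathbb E\,\mathrm{KL}(f_t\|\tilde f_t)=T+\mathbb E\,\mathrm{KL}(G_t\|\hat g_t)\le r_0+o(1).$$

The set $\tilde C_t$ has $\tilde f_t$-mass $1-\alpha$. Every $C'$ with $|C'|\le|\tilde C_t|$ has $\tilde f_t$-mass at most $1-\alpha$, and can be enlarged to have exactly that mass. Applying (7) to these sets gives $\mathcal L_t(\tilde C_t)\le B(\mathrm{KL}(f_t\|\tilde f_t))$. Jensen's inequality finishes the proof.

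(b) Assume $r_0>0$, since otherwise there is nothing to prove. Take $V$ and $k$ from Appendix A.3, and use constant features. Let $\hat f$ be a step density on $L_0$ adjacent intervals, where the $j$th interval has mass $1/L_0$ and height $c^j$, with $c>\max k/\min k$. Put $Y_t=\hat F^{-1}(V_t)$, so that $U_t=V_t$. The mean divergence from the model is at most $I<D$.

By the choice of $c$, the density $f_t(y)=\hat f(y)k_t(m^*_t,\hat F(y))$ is nondecreasing on its support. Among sets of measure at most $|C|$, coverage is therefore maximized by an interval at the right end of the support. That interval has miscoverage $\mu_t(q)$, where $q$ is a deterministic function of $|C|$. Hence $\mathcal L_t(C)\ge|\mu_t(q)-\alpha|$. If $C$ is built from past responses and a seed, then $q$ is a cutoff rule for $V$, and Theorem 1(b) applies. ∎

### A.6 Proof of Theorem 3

By Lemma 1(i), Algorithm 1 with $\hat G=\lambda$ and $r=D$ gives the upper bound. The cases $D=0$ and $D\ge r_*$ are immediate.

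For the lower bound, let $D>0$ and take $k$ from Lemma 2. Since the features are non-atomic, a Borel map that is injective outside a null set makes each $X_i$ uniform on $[0,1)$. Divide this interval into $mL_0$ equal cells. Assign the rows of $k$ to the cells uniformly at random, using each row exactly $m$ times. Every assignment defines a kernel with mean divergence $I<D$.

As $m\to\infty$, the $n+1$ features lie in distinct cells with probability tending to one. On that event their rows are sampled without replacement. In total variation, the rows therefore become i.i.d. uniform and independent of the features. Under this limiting law, the row at $X_{n+1}$ is independent of $q$, so the risk is at least $\Psi(D)-\varepsilon$ by Lemma 2. The supremum over kernels is at least the average over assignments. Let $m\to\infty$ and then $\varepsilon\to0$. ∎

### A.7 Proof of Theorem 4

(a) Let $r=(\log|\mathcal Z|+KL\log2)/n$. If $r\ge r_*$, a constant cutoff of $0$ or $1$ suffices. Otherwise, take $\kappa$, $M$ and $\nu$ from Lemma 1.

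Number the cells $(a/L,(a+1)/L]$ by $a=0,\ldots,L-1$. For a map $\sigma$ from cells to $\{-\beta,\gamma\}$ and a law $\Lambda$ of $(j,c)$, put

$$b(\sigma,\Lambda,a)=\mathbb E_\Lambda\big[\sigma(j)(\mathbf 1\{a<j+c\}-\alpha)\big].$$

We claim that for every probability vector $p$ on the cells there is a law $\Lambda$ such that

$$\sum_ap(a)\,e^{\kappa b(\sigma,\Lambda,a)}\le1/M\qquad\text{for all }\sigma. \tag{13}$$

Split $[0,1]$ into consecutive intervals $\Delta_a$ of lengths $p(a)$. Draw $\tau\sim\nu$, and let $j=j(\tau)$ index the interval containing it. Set $c=1$ with probability $|\Delta_j\cap[0,\tau]|/|\Delta_j|$. For this law $\Lambda$ and $p(a)>0$, the value $b(\sigma,\Lambda,a)$ is the average over $v\in\Delta_a$ of

$$\tilde b(v)=\int\sigma(j(q))(\mathbf 1\{v\le q\}-\alpha)\,\nu(dq).$$

By Jensen's inequality, the sum in (13) is at most $\int e^{\kappa\tilde b}d\lambda$. Let $\mu$ have density proportional to $e^{\kappa\tilde b}$. Lemma 1(i) gives

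$$\log\int e^{\kappa\tilde b}d\lambda=\kappa\int\tilde b\,d\mu-\mathrm{KL}(\mu\|\lambda)\le\kappa\int\ell(\mu(q))\,\nu(dq)-\mathrm{KL}(\mu\|\lambda)\le-\log M.$$

This proves (13).

Now let $\sigma$ range over the $2^{KL}$ maps from label–cell pairs to $\{-\beta,\gamma\}$. Let $a_t$ be the cell of $V_t$, let $\Lambda_t$ be the law used by the rule at time $t$, and define

$$\Omega_t=\sum_{z\in\mathcal Z}\sum_\sigma\exp\Big\{\kappa\sum_{t'\le t}b\big(\sigma(z_{t'},\cdot),\Lambda_{t'},a_{t'}\big)\Big\}.$$

Given the past, the mean of $\Omega_t$ under $a_t\sim p$ is continuous and convex in $\Lambda_t$, and linear in $p$. By (13) and the minimax theorem, some $\Lambda_t$ ensures $\Omega_t\le\Omega_{t-1}/M$ for every $a_t$. The rule draws $(j_t,c_t)$ from this law. Then $\Omega_n\le e^{nr}M^{-n}=e^{n\kappa\Psi(r)}$, so for every $z$ and $\sigma$,

$$\sum_tb(\sigma(z_t,\cdot),\Lambda_t,a_t)\le n\Psi(r). \tag{14}$$

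Fix $z$. Since $\ell(p)=\max\{-\beta(p-\alpha),\gamma(p-\alpha)\}$,

$$n\,\mathrm{Err}(z)=\max_\sigma\sum_t\sigma(z_t,j_t)(\mathbf 1\{a_t<j_t+c_t\}-\alpha).$$

Let $\Xi_{ij}$ be the sum over $t$ of $\mathbf 1\{z_t=i,j_t=j\}(\mathbf 1\{a_t<j_t+c_t\}-\alpha)$, with each term centred given the past and $a_t$. By (14),

$$n\,\mathrm{Err}(z)\le n\Psi(r)+\max\{\beta,\gamma\}\sum_{i,j}|\Xi_{ij}|.$$

Each $\Xi_{ij}$ is a sum of martingale differences, and $\sum_{i,j}\mathbb E\,\Xi_{ij}^2\le n$. The Cauchy–Schwarz inequality gives $\sum_{i,j}\mathbb E|\Xi_{ij}|\le\sqrt{KLn}$.

(b) Fix $\varepsilon>0$ and take $k$ from Lemma 2 with $r=h$. Denote its rows by $k^{(1)},\ldots,k^{(L_0)}$ and their distribution functions by $\bar k^{(i)}$. Eventually $K\ge L_0$. Draw a list of $N_n=\lfloor e^{nh}\rfloor$ independent uniform words $z^m\in\{1,\ldots,L_0\}^n$. Choose $z$ uniformly from the list, and draw $V_t\sim k^{(z_t)}$ independently.

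Given the list, the density of $(z_t,V_{1:t-1})$ with respect to the uniform law is $N_n^{-1}\sum_m d_m$, where

$$d_m(i,v_{1:t-1})=L_0\,\mathbf 1\{z^m_t=i\}\prod_{t'<t}k^{(z^m_{t'})}(v_{t'}).$$

At each argument, the $d_m$ are i.i.d. with mean one. Truncate them at $C_n=e^{n(I+h)/2}$, so that each truncated variable has variance at most $C_n$. The expected $L^1$ distance of the density from $1$ is then at most

$$\sqrt{C_n/N_n}+2\,\mathbb P\Big(\log L_0+\sum_{t'<t}\log k^{(z_{t'})}(V_{t'})>\log C_n\Big).$$

Averaged over the list, the summands are i.i.d. and bounded, with mean $I\in[0,h)$. By Chebyshev's inequality, the bound tends to zero uniformly in $t\le n$. Fix a list for which the average of these distances over $t$ is $o(1)$, and let $\mathcal Z$ be its set of words.

Choose $\sigma(i,j)\in\{-\beta,\gamma\}$ so that $\sigma(i,j)(\bar k^{(i)}(j/L)-\alpha)=\ell(\bar k^{(i)}(j/L))$. Using this $\sigma$ in the maximum above, every grid rule satisfies

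$$\mathbb E\,\mathrm{Err}(z)\ge\frac1n\sum_t\mathbb E\,\ell\big(\bar k^{(z_t)}(j_t/L)\big)-\frac{\max\{\beta,\gamma\}\max k}{L}.$$

The index $j_t$ depends only on $V_{1:t-1}$ and the seed. Up to an average total variation error of $o(1)$, the label $z_t$ is uniform and independent of these. By Lemma 2, the right side is at least $\Psi(h)-\varepsilon-o(1)$. Some word in the list has risk at least this average. Letting $\varepsilon$ tend to zero sufficiently slowly completes the proof. ∎
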